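# A Short Proof of the Conditions for Direct Two-grid Methods with Harmonic Aliasing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navarrete Michelini gave conditions under which a multiplicative or an additive scheme with two coarse grids solves a linear system exactly. The setting is a non-singular system matrix with a red–black harmonic aliasing pattern, inter-grid filters that share its eigenvectors, and non-singular coarse matrices. A short proof for both schemes is presented. It rests on the fact that a one-sided inverse of a square matrix is two-sided, together with one block multiplication. No coarse inverse or error operator is computed, and the original assumption of non-singular filters is removed. The multiplicative condition is obtained exactly as originally stated. The additive conditions in the original preprint contain incorrect exponents, and examples of size two show that, as printed, they are neither necessary nor sufficient. The corrected conditions are proved. They say that the multiplicative scheme is exact in both orders.

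## I. Introduction

The subject of this note is the exact solution of

$$Au=f, \tag{1}$$

where $A\in\mathbb C^{n\times n}$ is non-singular and $n=2m$, by means of two systems of size $m$. The unknowns are split into a *red* and a *black* half. Each half has its own restriction and interpolation, and no smoothing is used. The two coarse systems are solved either in sequence (*multiplicative* scheme) or independently (*additive* scheme).

Navarrete Michelini [1] studied these schemes when $A$ has the *harmonic aliasing patterns* introduced in [2], the inter-grid filters have the same eigenvectors as $A$, and the coarse matrices are non-singular. His main results, Theorems 4 and 5 of [1], characterize exactness through the eigenvalues of the filters. (Numbering and formulas refer to the arXiv preprint dated September 2009. Other versions have not been compared.)

The only earlier proof known to the present author is the one in [1]. It first establishes identities between down-sampled eigenvectors, then formulas for the inverses of both coarse matrices, and then block decompositions of both coarse grid correction matrices. Each of these steps takes an appendix and relies partly on [2]. Four block equations must then be simplified for each scheme.

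The proof given here uses none of these steps. Stacking the restrictions gives a square matrix $R$, and placing the interpolations side by side gives a square matrix $P$. Either scheme returns $PM^{-1}Rf$, where $M$ is $RAP$ with one or both off-diagonal blocks deleted. Since the factors are square, $PM^{-1}RA=I$ is the same as $RAP=M$. Thus a scheme is exact precisely when the deleted blocks were already zero, and the definition of harmonic aliasing says when that happens.

In the setting above, this proves Theorem 4 of [1] without its assumption of non-singular filters. Theorem 5 of [1] is false as printed, because two of its three equations have squared eigenvalues where first powers belong. Its corrected form is proved, again with no assumption that the filters are non-singular.

The ingredients have precedents. The view of subspace corrections as Jacobi or Gauss–Seidel steps on an expanded system is found in Xu [3] and Griebel [4]. The exchange of square factors is the standard reason why perfect reconstruction and biorthogonality coincide for critically sampled filter banks [5], [6]. Direct parallel solvers built on decoupled subspaces appear in the work of Douglas and Miranker [7] and Douglas and Mandel [8]. The closest results are those on ideal restriction and interpolation [9, Lemma 1 and Corollary 2], where one of the two steps is an exact solve on a subset of the unknowns; see also [10, Section 3.1]. Lemma 1 below is an elementary relative of these results and may well be folklore. The contribution is the reduction of the theorems of [1] to it. No result from these references is used in the proofs.

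Section II defines the schemes and Section III treats harmonic aliasing. Section IV proves the main results, and Section V gives the counterexamples.

## II. Preliminaries

A bar marks red objects and a tilde marks black ones. Let $\bar R,\tilde R\in\mathbb C^{m\times n}$ be restriction operators and $\bar P,\tilde P\in\mathbb C^{n\times m}$ interpolation operators. The coarse matrices are

$$\bar A=\bar RA\bar P\qquad\text{and}\qquad\tilde A=\tilde RA\tilde P .$$

**Definition 1 (Two-grid Schemes).** Let $\bar A$ and $\tilde A$ be non-singular. Both schemes return $v=\bar Px+\tilde Py$, where

$$
\begin{aligned}
\bar Ax&=\bar Rf, & \tilde Ay&=\tilde R(f-A\bar Px) &&\text{(multiplicative)},\\
\bar Ax&=\bar Rf, & \tilde Ay&=\tilde Rf &&\text{(additive)}.
\end{aligned}
\tag{2}
$$

A scheme is a *direct solver* if $v=u$ for every $f$.

These are the two schemes of [1, Section VI]. The following lemma requires no spectral assumption.

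**Lemma 1.** *Let $A$, $\bar A$ and $\tilde A$ be non-singular. The multiplicative scheme is a direct solver if and only if $\bar RA\tilde P=0$. The additive scheme is a direct solver if and only if $\bar RA\tilde P=0$ and $\tilde RA\bar P=0$.*

*Proof.* Form the $n\times n$ matrices

$$R=\begin{bmatrix}\bar R\\ \tilde R\end{bmatrix},\qquad P=\begin{bmatrix}\bar P&\tilde P\end{bmatrix},\qquad RAP=\begin{bmatrix}\bar A&\bar RA\tilde P\\ \tilde RA\bar P&\tilde A\end{bmatrix}.$$

Equations (2) read $M\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]=Rf$, with the non-singular matrix

$$M=\begin{bmatrix}\bar A&0\\ \tilde RA\bar P&\tilde A\end{bmatrix}\qquad\text{or}\qquad M=\begin{bmatrix}\bar A&0\\0&\tilde A\end{bmatrix},$$

respectively. Hence $v=PM^{-1}RAu$, and the scheme is direct if and only if $PM^{-1}RA=I$. For square matrices, $XY=I$ is equivalent to $YX=I$. Therefore

$$P\,(M^{-1}RA)=I\iff(M^{-1}RA)\,P=I\iff RAP=M .$$

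Comparing blocks gives both statements. ∎

## III. Red–Black Harmonic Aliasing

Partition the $n$ nodes into $m$ red and $m$ black nodes. The *down-sampling* matrices $D_+,D_-\in\{0,1\}^{m\times n}$ select the red and the black entries of a vector, respectively. The *up-sampling* matrices are $U_\pm=D_\pm^T$. The next two definitions are those of [1], in shorter notation.

**Definition 2 (Red–Black Harmonic Aliasing Pattern).** A matrix $A=W\Lambda V^H$, with $\Lambda$ diagonal and $V^HW=I$, has a *red–black harmonic aliasing pattern* if

$$V^HU_\pm D_\pm W=\tfrac12\begin{bmatrix}I&\pm I\\ \pm I&I\end{bmatrix}=\tfrac12S_\pm S_\pm^T,\qquad\text{where } S_\pm=\begin{bmatrix}I\\ \pm I\end{bmatrix}. \tag{3}$$

A *filter* is a matrix $WEV^H$ with $E$ diagonal, and $E$ is its *symbol*. The two $m\times m$ diagonal blocks of $E$ are written $E_L$ and $E_H$.

Since $V^HW=I$, a product of filters is a filter whose symbol is the product of the symbols.

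**Definition 3 (Red–Black Harmonic Two-grid Configuration).** Such a configuration consists of a matrix $A$ as in Definition 2 and four filters $\bar F_R,\bar F_I,\tilde F_R,\tilde F_I$, with symbols $\bar\Pi_R,\bar\Pi_I,\tilde\Pi_R,\tilde\Pi_I$. Its inter-grid operators are

$$\bar R=D_+\bar F_R,\qquad\bar P=\bar F_IU_+,\qquad\tilde R=D_-\tilde F_R,\qquad\tilde P=\tilde F_IU_- .$$

Every block of $RAP$ is then a sampled filter, to which the following lemma applies.

**Lemma 2.** *Assume (3), and let $F=WEV^H$ be a filter. For any signs $s,t\in\{+,-\}$,*

$$\operatorname{rank}(D_sFU_t)=\operatorname{rank}(E_L+st\,E_H).$$

*In particular, each of $D_+FU_-$ and $D_-FU_+$ vanishes if and only if $E_L=E_H$.*

*Proof.* By (3),

$$(V^HU_s)\,(D_sFU_t)\,(D_tW)=\tfrac14\,S_sS_s^T\,E\,S_tS_t^T=\tfrac14\,S_s\,(E_L+st\,E_H)\,S_t^T .$$

The factors $V^HU_s$ and $S_s$ have full column rank, and $D_tW$ and $S_t^T$ have full row rank. They therefore do not change the rank of the middle factor. ∎

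## IV. Direct Two-grid Methods

### A. Multiplicative Approach

**Theorem 1 (Navarrete Michelini).** *In a red–black harmonic two-grid configuration with non-singular $A$, $\bar A$ and $\tilde A$, the multiplicative scheme is a direct solver if and only if*

$$\bar\Pi_{R,L}\,\Lambda_L\,\tilde\Pi_{I,L}=\bar\Pi_{R,H}\,\Lambda_H\,\tilde\Pi_{I,H}. \tag{4}$$

*Proof.* By Lemma 1, the scheme is direct if and only if $D_+(\bar F_RA\tilde F_I)U_-=0$. The filter in parentheses has symbol $\bar\Pi_R\Lambda\tilde\Pi_I$, so by Lemma 2 this is equivalent to (4). ∎

This is Theorem 4 of [1], which also assumes that $\bar F_R$ and $\tilde F_I$ are non-singular.

The particular solution found in [1] uses the *mirror* $A^\star=JAJ$, where $J=U_+D_+-U_-D_-$. By (3), $V^HJW=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Hence $A^\star$ is the filter with symbol $\operatorname{diag}(\Lambda_H,\Lambda_L)$.

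**Corollary 1 (Navarrete Michelini).** *Let $A$ be non-singular with a red–black harmonic aliasing pattern, and let $\det(\Lambda_L+\Lambda_H)\ne0$. With $\tilde F_I=A^\star$ and the other three filters equal to $I$, the multiplicative scheme is well defined and direct.*

*Proof.* By Lemma 2, $\bar A$ and $\tilde A$ have the ranks of $\Lambda_L+\Lambda_H$ and $2\Lambda_L\Lambda_H$, so both are non-singular. Both sides of (4) equal $\Lambda_L\Lambda_H$. ∎

### B. Additive Approach

**Theorem 2.** *In a red–black harmonic two-grid configuration with non-singular $A$, $\bar A$ and $\tilde A$, the additive scheme is a direct solver if and only if (4) holds and*

$$\tilde\Pi_{R,L}\,\Lambda_L\,\bar\Pi_{I,L}=\tilde\Pi_{R,H}\,\Lambda_H\,\bar\Pi_{I,H}. \tag{5}$$

*Proof.* By Lemma 1, the scheme is direct if and only if $D_+(\bar F_RA\tilde F_I)U_-=0$ and $D_-(\tilde F_RA\bar F_I)U_+=0$. By Lemma 2, these are equivalent to (4) and (5). ∎

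Condition (5) is (4) with the colors exchanged. The additive scheme is therefore exact precisely when the multiplicative scheme is exact in both orders.

Theorem 5 of [1] expresses the answer through three longer equations. To compare the two forms, abbreviate

$$a=\bar\Pi_R,\qquad b=\bar\Pi_I,\qquad c=\tilde\Pi_R,\qquad d=\tilde\Pi_I,$$

and consider, for an exponent $p$,

$$a_Lc_L\Lambda_L^2b_Ld_L=a_Hc_H\Lambda_H^2b_Hd_H, \tag{6}$$

$$a_Lc_H\Lambda_L^pb_Ld_L+a_Hc_H\Lambda_H^pb_Hd_L=a_Hc_L\Lambda_L^pb_Ld_L+a_Hc_H\Lambda_H^pb_Ld_H, \tag{7}$$

$$a_Lc_L\Lambda_L^pb_Ld_H+a_Hc_L\Lambda_H^pb_Hd_H=a_Lc_L\Lambda_L^pb_Hd_L+a_Lc_H\Lambda_H^pb_Hd_H. \tag{8}$$

The statement in [1] has $p=2$, which Section V refutes. This appears to be a slip in the last step, since clearing denominators in the intermediate equations of [1] gives $p=1$.

**Proposition 1.** *Under the assumptions of Theorem 2, conditions (4)–(5) are equivalent to (6)–(8) with $p=1$.*

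The proof is in the Appendix. It serves only to translate Theorem 2 into the form used in [1].

For the additive mirror configuration, Lemma 1 gives a test that does not involve eigenvectors.

**Corollary 2.** *Let $A$ be any non-singular matrix, with its nodes partitioned into two halves. Take $\bar R=D_+$, $\tilde R=D_-$, $\bar P=A^\star U_+$ and $\tilde P=A^\star U_-$. The additive scheme is well defined and direct if and only if $AA^\star=A^\star A$. This holds whenever $A$ has a red–black harmonic aliasing pattern for that partition.*

*Proof.* Order the red nodes first, so that $J=\operatorname{diag}(I,-I)$ and $RAP=AA^\star$. The off-diagonal blocks of $AA^\star$ vanish if and only if $AA^\star=JAA^\star J$, and $JAA^\star J=A^\star A$. When they vanish, the diagonal blocks are non-singular because $AA^\star$ is. Lemma 1 now gives the equivalence. Under (3), $A$ and $A^\star$ are both filters, so they commute. ∎

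The last assertion recovers the direct solver of Corollary 3 in [1].

## V. Examples

Let $n=2$, let the first node be red, and take $W=V=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Then (3) holds. Symbols are listed as pairs $(E_L,E_H)$. In both examples the system matrix, the four filters and the two coarse matrices are non-singular, so every hypothesis of [1, Theorem 5] is met.

*The conditions with $p=2$ are not necessary.* Take $\Lambda=(3,1)$, $a=b=(1,1)$ and $c=d=(1,3)$. Then

$$A=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad R=P^T=\begin{bmatrix}1&0\\-1&2\end{bmatrix},\qquad RAP=\begin{bmatrix}2&0\\0&6\end{bmatrix}.$$

The additive scheme is direct by Lemma 1. However, with $p=2$ the two sides of (7) are $30$ and $18$.

*The conditions with $p=2$ are not sufficient.* Take $\Lambda=(1,-1)$, $a=d=(1,1)$, $b=(1,2)$ and $c=(2,1)$. With $p=2$, equations (6)–(8) read $2=2$, $3=3$ and $6=6$. However,

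$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad R=\begin{bmatrix}1&0\\ \frac12&\frac32\end{bmatrix},\quad P=\begin{bmatrix}\frac32&0\\-\frac12&1\end{bmatrix},\quad RAP=\begin{bmatrix}-\frac12&1\\2&\frac12\end{bmatrix},$$

so the additive scheme is not direct.

## VI. Conclusions

For non-singular fine and coarse matrices, and two coarse grids of half the size, each scheme is exact precisely when the blocks of $RAP$ that it ignores are zero. Harmonic aliasing is needed only to write the vanishing of a block as an equality between low- and high-frequency symbols. Separating these two facts gives one proof for both schemes and corrects the additive conditions. It also admits singular filters, such as ideal low-pass and high-pass filters.

## Appendix: Proof of Proposition 1

All matrices in (4)–(8) are diagonal, so fix one diagonal position and treat them as scalars. Put

$$X=a_L\Lambda_Ld_L-a_H\Lambda_Hd_H,\qquad Y=c_L\Lambda_Lb_L-c_H\Lambda_Hb_H .$$

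Conditions (4)–(5) say that $X=Y=0$. By Lemma 2 with $s=t$, the non-singularity of $\bar A$ and $\tilde A$ gives

$$\bar\delta=a_L\Lambda_Lb_L+a_H\Lambda_Hb_H\ne0,\qquad\tilde\delta=c_L\Lambda_Ld_L+c_H\Lambda_Hd_H\ne0 .$$

Let $C_1,C_2,C_3$ be the left side minus the right side of (6), (7), (8), with $p=1$. Multiplying out shows that

$$\begin{bmatrix}C_1\\C_2\end{bmatrix}=\begin{bmatrix}\Lambda_Lc_L&\Lambda_Hd_H\\c_H&-d_L\end{bmatrix}\begin{bmatrix}b_LX\\a_HY\end{bmatrix},\qquad\begin{bmatrix}C_1\\C_3\end{bmatrix}=\begin{bmatrix}\Lambda_Hc_H&\Lambda_Ld_L\\-c_L&d_H\end{bmatrix}\begin{bmatrix}b_HX\\a_LY\end{bmatrix}.$$

The two determinants are $-\tilde\delta$ and $\tilde\delta$. Hence $C_1=C_2=C_3=0$ if and only if $b_LX=b_HX=a_LY=a_HY=0$. Since $\bar\delta\ne0$, neither $(a_L,a_H)$ nor $(b_L,b_H)$ is zero, so this is equivalent to $X=Y=0$. ∎
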